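# The Exact Speed Limit of Safe Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy gradient methods choose step sizes and batch sizes so that, with probability $1-\delta$, no update lowers the performance. Existing choices maximize a guaranteed improvement per trajectory, which is derived from one inequality and one estimator. We determine the best rate over all safe learners, for Gaussian policies in the limit of small exploration noise $\sigma$ and high confidence. Measuring time in units of $\sigma^{-3}\log(1/\delta)$ trajectories, a policy can be reached safely if and only if it can be reached along a curve with $\dot J\ge\sqrt\kappa\,\|\dot\theta\|^{3/2}$. Here $\kappa\approx2.207$ is a universal constant, and the norm is an explicit function of the Markov decision process. The law is exact on every smooth, non-degenerate problem that satisfies a rank condition, which includes scalar policies and parameter-based exploration. Without the rank condition, our upper and lower bounds differ by a problem-dependent constant factor. The optimal improvement per trajectory is cubic in the gradient, whereas that of existing safe methods is quartic. A model-free algorithm attains it.

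## 1 Introduction

When reinforcement learning is used to tune a controller that is already in service, every trial is run on the real system. It is then natural to require that each policy be at least as good as the previous one. The trials needed to justify each change are the main cost of this requirement.

Monotonic improvement goes back to conservative policy iteration [1], and was brought to Gaussian policy gradients in [2]. Papini, Pirotta and Restelli [3] proposed to maximize the guaranteed *improvement per trajectory*, jointly over the step size and the batch size. Their rate is proportional to the fourth power of the gradient and, with their variance bounds, to $\sigma^5$. Their later method [4] gives order $\sigma^4|\nabla J|^4$. These methods need very many trajectories. Since they optimize sufficient conditions, they leave open how much of this cost is necessary.

Related results do not settle the question. Variance reduction finds $\epsilon$-stationary policies with $O(\epsilon^{-3})$ trajectories [5], and this is optimal in a black-box model [6]. These are worst-case rates without a safety requirement. An exact sample cost is known for choosing the length of a single natural gradient step under a divergence budget [7]. Importance sampling has been used to certify improvements [8]. The closest lower bounds concern one-dimensional bandits in which the *arms* must be played in monotone order [9, 10]. They are minimax bounds up to constants. From them we borrow the idea of hiding a downturn just beyond the explored region.

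In this paper we solve the optimization problem of [3] asymptotically, over all learners and on each individual problem. A learner may use any estimator, reuse all of its data, randomize, and make updates of any length. To our knowledge, no instance-wise law with a sharp constant was known for monotonic policy search. Section 2 describes the setting and Section 3 states the law. Section 4 gives the algorithm that attains it, and Section 5 works out special cases. All proofs are in Appendix A.

## 2 Preliminaries

An episode has $H$ steps. At step $h$ the agent observes $s_h\in\mathbb R^p$ and plays

$$a_h=\Phi_h\theta+\sigma\xi_h,\qquad \xi_h\sim\mathcal N(0,\mathrm{Id}).$$

Here $\Phi_h=\Phi_h(s_h)\in\mathbb R^{d\times m}$ is a known feature matrix with operator norm at most $M$. The parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^m$. The policies of [3] are the case $d=1$. At the end of the episode the agent observes $s_{H+1}$ and a return $Y\in[0,1]$. Intermediate rewards may be included in the observations.

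An *environment* specifies the law of each observation, and of $Y$, given the earlier part of the episode. Equivalently, it is a Markov decision process (MDP) whose state may be partially observed. This is the natural scope of guarantees such as those of [3, 4], whose algorithms only use features, actions and rewards. The *performance* of a policy is its expected return.

A learner starts from a given $\theta_1$. It runs trajectory $n$ with $\theta_n$, and chooses $\theta_{n+1}$ from all past data and its own randomness. A batch is a stretch on which $\theta_n$ is constant.

**Definition 2.1.** A learner is *$\delta$-safe* if, in every environment, the performances of $\theta_1,\theta_2,\dots$ form a non-decreasing sequence with probability at least $1-\delta$.

We measure the speed of safe learners on one fixed MDP.

**Assumption 2.2.** *The MDP has $s_{h+1}=F_h(s_h,a_h,\nu_h)$ and $Y=R(s_{H+1})$, with $s_1,\nu_1,\dots,\nu_H$ independent. The maps $\Phi_h$, $R$ and $F_h(\cdot,\cdot,\nu)$ are $C^2$, with uniformly bounded first and second derivatives.*

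Let $J_\sigma(\theta)$ be the performance in this MDP, and let $J=J_0$. Write $\mathbb E^\circ_\theta$ for expectation under the noise-free policy $a_h=\Phi_h\theta$, and $V_h^\theta(s)=\mathbb E^\circ_\theta[Y\mid s_h=s]$ for its value function. The temporal-difference errors and the feature Gram matrices are

$$e_h=V^\theta_{h+1}(s_{h+1})-V^\theta_h(s_h),\qquad G_h=\sum_{j\le h}\Phi_j^\top\Phi_j .$$

We write $|u|$ for the Euclidean norm and $|u|_G=(u^\top Gu)^{1/2}$. Define

$$\|u\|_\theta^3=\sum_{h=1}^H\mathbb E^\circ_\theta\big[e_h^2\,|u|_{G_h}^3\big],\qquad 
\|u\|_{\theta,-}^3=\sum_{h=1}^H\mathbb E^\circ_\theta\big[e_h^2\,|u|_{G_h}^3\,\mathbf 1\{G_h\succ0\}\big].\tag{1}$$

**Assumption 2.3.** *For every $\theta\in\Theta$, the noise-free policy gives $G_H\succ0$ almost surely, and $\|\cdot\|_{\theta,-}$ is not identically zero.*

Both expressions in (1) then define norms. We say that the *rank condition* holds when the two norms coincide for every $\theta$. This is the case in each of the following situations:

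- The parameter is scalar, with arbitrary noise in dynamics and rewards.
- $\Phi_1$ has full column rank, as in parameter-based exploration [11].
- Disturbances enter only through the initial state and the final measurement of the return.

Let $\varphi$ be the density of $Z\sim\mathcal N(0,1)$, and let $\lambda(x)=\varphi(x)/\int_x^\infty\varphi$ be its hazard rate. Set

$$I=\mathbb E[Z^2\lambda(Z)],\qquad \kappa=2I\approx2.207 .$$

Finally, let $L=\log(1/\delta)$ and $\ell=\log(1/\sigma)$. **All asymptotic statements refer to $\sigma\to0$ with $L/\ell\to\infty$.** This ratio may diverge arbitrarily slowly.

## 3 A Speed Limit for Gaussian Policies

Section 3.1 gives the number of trajectories needed to reach a target. Section 3.2 specializes it to the criterion of [3].

### 3.1 Global Law

For a closed set $\mathcal T\subset\Theta$, let $N^*(\mathcal T)$ be the least $n$ such that some $\delta$-safe learner selects a policy in $\mathcal T$ after at most $n$ trajectories, with probability at least $1/2$, in our MDP. The learner may be tuned to this MDP, but it must be safe in all environments.

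**Definition 3.1.** A Lipschitz curve $\theta(\cdot)$ in $\Theta$ with $\theta(0)=\theta_1$ is *admissible* if, for almost every $t$,

$$\frac{\mathrm d}{\mathrm dt}J(\theta(t))\ \ge\ \sqrt\kappa\;\|\dot\theta(t)\|_{\theta(t)}^{3/2}.\tag{2}$$

Let $T(\mathcal T)\in[0,\infty]$ be the infimum of the times at which admissible curves reach $\mathcal T$. Define $T_-(\mathcal T)$ in the same way from $\|\cdot\|_{\theta,-}$.

**Theorem 3.2.** *Under Assumptions 2.2 and 2.3, for every closed $\mathcal T\subset\Theta$,*

$$T_-(\mathcal T)\ \le\ \liminf\frac{\sigma^3N^*(\mathcal T)}{\log(1/\delta)}\ \le\ \limsup\frac{\sigma^3N^*(\mathcal T)}{\log(1/\delta)}\ \le\ T(\mathcal T).$$

*In particular, under the rank condition the limit exists and equals $T(\mathcal T)$.*

The threshold $1/2$ plays no role. The proof shows that the success probability tends to $0$ below the lower bound and can be made to tend to $1$ above the upper bound.

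An ascending path $r\mapsto\theta(r)$, traversed at the largest speed allowed by (2), takes time

$$\kappa\int\frac{\|\theta'(r)\|^3_{\theta(r)}}{\big(\nabla J(\theta(r))\cdot\theta'(r)\big)^2}\,\mathrm dr.\tag{3}$$

Optimal safe learning is therefore a shortest-path problem.

The power of $\sigma$ has a simple explanation. A trajectory says little about policies more than a few $\sigma$ away. Over that distance the performance changes by order $\sigma$, and certifying such a change takes order $L/\sigma^2$ trajectories. A path consists of order $1/\sigma$ such stretches. By contrast, a learner without the safety constraint can optimize $J$ to any fixed accuracy by grid search, at a cost independent of $\sigma$.

When the rank condition fails, only the steps before the features span $\mathbb R^m$ separate the two bounds. If $G_h\succ0$ for $h>h_0$, then $\|u\|_\theta^3-\|u\|_{\theta,-}^3\le(M\sqrt{h_0}\,|u|)^3/4$ whatever the horizon, because $\sum_h\mathbb E^\circ_\theta e_h^2\le1/4$.

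### 3.2 Improvement per Trajectory

Let $\|g\|_{\theta,*}=\max\{g\cdot u:\|u\|_\theta\le1\}$ be the dual norm, and define

$$\Upsilon^*(\theta)=\frac{\sigma^3\,\|\nabla J(\theta)\|_{\theta,*}^3}{\kappa\,\log(1/\delta)} .$$

**Corollary 3.3.** *Suppose also that the rank condition holds, that $\theta_1$ is interior to $\Theta$, and that $\nabla J(\theta_1)\ne0$. Let $\mathcal T_\Delta=\{J\ge J(\theta_1)+\Delta\}$. Then*

$$\lim_{\Delta\to0}\ \lim_{\sigma\to0}\ \frac{\Delta/N^*(\mathcal T_\Delta)}{\Upsilon^*(\theta_1)}=1 .$$

Thus $\Upsilon^*$ is the value of the criterion of [3] when it is maximized over all safe learners. The best direction is that of steepest ascent in the norm (1). Because (1) involves third moments of the features, this direction is in general neither the largest gradient coordinate nor the natural gradient.

## 4 Optimal Step Size and Batch Size

Our algorithm takes steps much shorter than $\sigma$ and certifies each of them with many past batches. It uses three known tools: the balance heuristic for multiple importance sampling [12], applied to policy search in [13]; value functions as control variates [14]; and testing by betting [15].

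Fix $\epsilon>0$, and set $W=\lceil\ell^2\rceil$ and $n_0=\lceil L\sigma^{-5/2}\rceil$. Fix also functions $B^{(1)},B^{(2)},\dots$ from $\mathbb R^p$ to $[0,1]$, with $B^{(j)}$ being $j$-Lipschitz. We require them to be dense among continuous $[0,1]$-valued functions for locally uniform convergence. The algorithm proceeds in rounds. A round that starts at $\theta^0$ has three parts.

**1. Pilot.** Collect $n_0$ trajectories at $\theta^0$, and compute the following.

- $\hat g$, the sample mean of the REINFORCE gradient $Y\sum_h\Phi_h^\top\xi_h/\sigma$.
- For $h\le H$, the least-squares predictor $B_h=B_h(s_h)$ of $Y$ among $B^{(1)},\dots,B^{(\lceil\ell\rceil)}$. Set $B_{H+1}=Y$.
- $\hat C(u)$, the sample mean of $\sum_h(B_{h+1}-B_h)^2|u|^3_{G_h}$.

**2. Plan.** Choose a segment from $\theta^0$ with unit direction $u$ and length in $[\sigma^{1/4}/2,\sigma^{1/4}]$. In *greedy mode*, $u$ maximizes $(\hat g\cdot u)^3/\hat C(u)$. In *guided mode*, the segment is the next piece of a prescribed polygonal path. Divide it into points $\theta^k=\theta^0+k\eta\sigma u$, with $\eta\in[1/(2\ell),1/\ell]$. Set the batch size to

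$$n=\left\lceil(1+\epsilon)\,\frac{\kappa\,\eta\,L\,\hat C(u)}{\sigma^2(\hat g\cdot u)^2}\right\rceil.\tag{4}$$

**3. Certify.** For $k=0,1,\dots$, collect a batch at $\theta^k$ and form a *window* of data.

- If $k<W$, the batch has size $\max(n,n_0)$, and the window is that batch.
- Otherwise the batch has size $n$, and the window holds $n$ trajectories from each of $\theta^{k-W+1},\dots,\theta^k$.

For a trajectory in the window, let $p_h^j$ be the product of the densities of its first $h$ actions under $\theta^j$. Let $\bar p_h$ be the average of $p_h^j$ over the policies in the window. Compute

$$U_h=\frac{p_h^{k+1}-p_h^k}{\bar p_h},\qquad X=\sum_{h=1}^H\min(U_h,W)\,(B_{h+1}-B_h)-\sigma^2 .$$

Move to $\theta^{k+1}$ if

$$\prod_{\text{window}}(1+\gamma X)\ \ge\ \frac1{\sigma^4\delta}\qquad\text{for some }\gamma\in\{\sigma^2,2\sigma^2,\dots\}\cap(0,\sqrt\sigma].$$

The algorithm keeps its current policy forever if a test fails or if $\lfloor\sigma^{-2}\rfloor$ tests have been made. It does the same if the plan is undefined or leaves $\Theta$.

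**Theorem 4.1.** *For $\sigma$ below a threshold that depends only on $H$ and $M$, the algorithm is $\delta$-safe in both modes.*

*Under Assumptions 2.2 and 2.3, fix $a>0$. Consider the rounds before the first one in which $\nabla J(\theta^0)\cdot u<a$ or the segment leaves $\Theta$. With probability tending to one, each of these rounds is completed and uses*

$$(1+\epsilon+o(1))\,\frac{\kappa L}{\sigma^3}\,\frac{\|u\|^3_{\theta^0}}{(\nabla J(\theta^0)\cdot u)^2}$$

*trajectories per unit of length. In greedy mode, its improvement per trajectory is $\Upsilon^*(\theta^0)/(1+\epsilon+o(1))$.*

Greedy mode needs no model of the MDP. Guided mode attains the global optimum when it is given a good path, and it remains safe when it is given a bad one. The pilots use a vanishing fraction of the data, so almost all trajectories are spent on certification.

## 5 Worked Examples

**Scalar policies.** Let $m=1$ and $J'>0$ on $[\theta_1,\theta^\star]$. Theorem 3.2 gives

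$$N^*(\{\theta^\star\})\sim\frac{\kappa\log(1/\delta)}{\sigma^3}\int_{\theta_1}^{\theta^\star}\frac{\sum_h\mathbb E^\circ_\theta\big[e_h^2\,G_h^{3/2}\big]}{J'(\theta)^2}\,\mathrm d\theta .$$

**Deterministic dynamics.** Let the initial state be fixed, and let the only disturbance be a measurement error of variance $v$ in the return. The Fisher matrix of a trajectory is then $F=G_H/\sigma^2$ to leading order, and

$$\Upsilon^*=\frac{(\nabla J^\top F^{-1}\nabla J)^{3/2}}{\kappa\,v\log(1/\delta)} .$$

In this case the natural gradient is the best direction.

**The greedy criterion can miss the global optimum.** In the previous example, take $G_H=\mathrm{Id}$, constant $v$, and $J(x,y)=1/2+(y^2-x^2)/100$ on a disc of radius $2$. Start at $(1,0)$. The admissible curve that maximizes $\dot J$ at each instant stays on the first axis and never exceeds performance $1/2$. The straight path to $(0,1)$ has constant positive slope, so by (3) it reaches performance $0.51$ in finite time.

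## 6 Conclusions

We reduced safe learning with Gaussian policies to the differential inequality (2). Under the rank condition, it determines both the best improvement per trajectory and the least number of trajectories needed to reach any target.

The results are asymptotic, and we make no claim about practical performance at moderate $\sigma$. Three cases remain open: the exact constant without the rank condition, fixed $\delta$, and systems with no disturbances, for which the norms (1) vanish.

## A Proofs

Constants may depend on the MDP, on $\Theta$ and on $\epsilon$, but not on $\sigma$ or $\delta$. The symbol $\tilde O$ hides powers of $\ell$. A quantity is *negligible* if it is $O(\sigma^k)$ for every $k$. Since $L/\ell\to\infty$, we may discard $\sigma^{-O(1)}$ events that each have probability $e^{-\Omega(L)}$.

Run the policies $(\theta,\sigma)$ and $(y,0)$ with the same $s_1$ and $\nu_h$. By Assumption 2.2 and induction on $h$,

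$$|s_h^{\theta,\sigma}-s_h^{y,0}|\le C\big(|\theta-y|+\sigma|\xi|\big).\tag{5}$$

The noise-free trajectory is independent of $\xi=(\xi_1,\dots,\xi_H)$. Differentiating the recursion shows that $J_\sigma\to J$ in $C^1(\Theta)$, with uniformly bounded second derivatives. Likewise, $V_h^\theta(s)$ is Lipschitz in $(\theta,s)$, and $\|\cdot\|_\theta$ is continuous in $\theta$.

### A.1 Two Gaussian Inequalities

The next two lemmas produce the constant $I$ in the lower bound and in the upper bound, respectively. We use the fact that $\lambda$ is convex on $\mathbb R$, with $0<\lambda'<1$ [16]. Define

$$\psi(x)=x\lambda(x),\qquad\Psi(x)=\mathbb E\,\psi(x+Z),\qquad q(x)=\mathbb E\,\psi(x+Z)^2 .$$

The functions $\Psi$ and $q$ are bounded and Lipschitz on $(-\infty,1]$, and have Gaussian decay at $-\infty$.

**Lemma A.1.** *We have $\int_{-\infty}^0q=I$. Moreover, $\Psi(s)-\Psi(x)_+\ge2Is$ whenever $s\ge0$ and $x\le-s$.*

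*Proof.* By Fubini's theorem, $\int_{-\infty}^0q=\int\psi(a)^2\big(\int_a^\infty\varphi\big)\,\mathrm da=I$. The second claim follows from three facts.

*(a) $\Psi(s)-\Psi(-s)\ge2Is$.* The derivative of the left side is $\mathbb E\,k(s+Z)$, where

$$k(x)=\lambda(x)+\lambda(-x)+x\big(\lambda'(x)-\lambda'(-x)\big).$$

By convexity of $\lambda$, the even function $k$ is non-decreasing in $|x|$. Hence $\mathbb E\,k(s+Z)\ge\mathbb E\,k(Z)=2\mathbb E\,\psi'(Z)=2I$, where the last step is Gaussian integration by parts.

*(b) If $\Psi(x)>0$ and $x'\ge x$, then $\Psi(x')\ge\Psi(x)$.* The function $a\mapsto\psi(a)-\Psi(x)$ changes sign once, from negative to positive. Its integral against $\varphi(a-x)$ is zero. Since $\varphi(a-x')/\varphi(a-x)$ is non-decreasing in $a$, its integral against $\varphi(a-x')$ is non-negative.

*(c) $\Psi(s)\ge2Is$.* Let $\bar\lambda(s)=\mathbb E\,\lambda(s+Z)$, which is convex. Integration by parts gives $\Psi(s)=s\bar\lambda(s)+\bar\lambda'(s)$. So for $s>0$ and $s\ge s_0$,

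$$\Psi(s)/s\ge\bar\lambda(s_0)+\bar\lambda'(s_0)\,(s+1/s-s_0).$$

We use the numerical values of five one-dimensional integrals:

$$I=1.103\ldots,\quad\bar\lambda(0)=0.903\ldots,\quad\bar\lambda'(0)=0.595\ldots,\quad\bar\lambda(\tfrac12)=1.224\ldots,\quad\bar\lambda'(\tfrac12)=0.687\ldots$$

For $s\le1/2$, the choice $s_0=0$ gives $\Psi(s)/s>2.39$. For $s\ge1/2$, the choice $s_0=1/2$ gives $\Psi(s)/s>2.25$. Both exceed $2I<2.21$.

If $\Psi(x)>0$, apply (b) and (a). Otherwise apply (c). ∎

**Lemma A.2.** *Let*

$$S(\alpha)=\int\frac{(\varphi(x-\alpha)-\varphi(x))^2}{\sum_{j=0}^{W-1}\varphi(x+j\alpha)}\,\mathrm dx .$$

*If $\eta\to0$ and $W\eta\to\infty$, then $S(\eta s)\le\eta^3(Is^3+o(1))$, uniformly over bounded $s\ge0$.*

*Proof.* We have

$$|\varphi(x-\alpha)-\varphi(x)|\le\alpha(|x|+\alpha)e^{\alpha|x|}\varphi(x),\qquad \alpha\sum_j\varphi(x+j\alpha)\ge e^{-\alpha|x|}\int_x^{x+W\alpha}\varphi .$$

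Therefore

$$S(\alpha)\le\alpha^3\int\frac{(|x|+\alpha)^2e^{3\alpha|x|}\varphi(x)^2}{\int_x^{x+W\alpha}\varphi}\,\mathrm dx .$$

The denominator is at least $\min(W\alpha,1)\,\varphi(x)e^{-|x|-1}$. By dominated convergence, the integral tends to $I$ when $\alpha\to0$ and $W\alpha\to\infty$. This covers $s\ge(W\eta)^{-1/2}$. For smaller $s$, the same bounds give $S(\eta s)\le C\eta^3\big(s^3+s^2/(W\eta)\big)=o(\eta^3)$. ∎

### A.2 Constraints on Every Safe Run

Fix $T<\infty$ and a small $\epsilon\in(0,1/4)$. We consider the first $N=\lceil(T+1)L/\sigma^3\rceil$ policies of a $\delta$-safe learner in our MDP. Let $P_\theta$ be the law of a trajectory in this MDP. We start with a pathwise form of the change-of-measure argument of [17].

**Lemma A.3.** *Let $Q$ be an environment with performance $J^Q$. Suppose that $\mathrm dQ_\theta\ge\omega\,\mathrm dP_\theta$ for all $\theta$, where $\omega$ is a function of the trajectory that is bounded away from zero. Put $D(\theta)=\epsilon^{-1}\log\mathbb E_\theta\,\omega^{-\epsilon}\ge0$. With probability at least $1-2\delta^{\epsilon^2}$, for all $n<n'$,*

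$$J^Q(\theta_{n'})<J^Q(\theta_n)\quad\Longrightarrow\quad\sum_{i<n'}D(\theta_i)\ge(1-2\epsilon)L .$$

*Proof.* Let $\omega_i$ be the value of $\omega$ on trajectory $i$. Let $K$ be the first index with $J^Q(\theta_{K+1})<J^Q(\theta_K)$. It is a stopping time, and safety in $Q$ gives $\delta\ge\mathbb E[\prod_{i\le K}\omega_i;\,K<\infty]$. So, except with probability $\delta^\epsilon$, the event $K<\infty$ implies $-\sum_{i\le K}\log\omega_i\ge(1-\epsilon)L$.

The product $\prod_{i\le n}\omega_i^{-\epsilon}e^{-\epsilon D(\theta_i)}$ is a non-negative martingale. By Ville's inequality, except with probability $\delta^{\epsilon^2}$, we have $-\sum_{i\le n}\log\omega_i\le\sum_{i\le n}D(\theta_i)+\epsilon L$ for all $n$. The premise of the lemma implies $K<n'$, and the claim follows. ∎

**Lemma A.4.** *With probability tending to one, every $\theta_n$ with $1<n\le N$ lies within $4\sigma\ell^2$ of an earlier policy.*

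*Proof.* Assumption 2.3 implies $J(\theta_1)>0$. Put $\pi=J(\theta_1)/2$. For $y$ in a $\sigma$-net of $\Theta$, consider the event

$$\mathcal E_y=\Big\{G_H\succeq\ell^{-2}\,\mathrm{Id},\ \ \sum_h|a_h-\Phi_hy|^2\le\sigma^2\ell^2\Big\}.$$

Let $Q_y$ agree with the MDP, except that on $\mathcal E_y$ it replaces the return by $0$ with probability $1-\pi$. Apply Lemma A.3 to all the $Q_y$, with $\omega=\pi$ on $\mathcal E_y$ and $\omega=1$ elsewhere.

If $|\theta-y|\le\sigma$, then $P_\theta(\mathcal E_y)\to1$ uniformly, by (5), Assumption 2.3 and compactness. If $|\theta-y|\ge3\sigma\ell^2$, then $\mathcal E_y$ forces $|\xi|\ge2\ell$. In that case $P_\theta(\mathcal E_y)$ and $D(\theta)$ are negligible.

Suppose that $\theta_n$ violates the claim, and take $y$ within $\sigma$ of it. Then $J^{Q_y}(\theta_n)\le\pi+o(1)<J^{Q_y}(\theta_1)$, while $\sum_{i<n}D(\theta_i)=o(L)$. This contradicts Lemma A.3. ∎

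Next we divide the Gram matrices into *cells*. Let $\chi(G)=\min\{1,(\lambda_{\min}(G)/\epsilon-1)_+\}$, where $\lambda_{\min}$ is the least eigenvalue. On the compact set $0\preceq G\preceq HM^2\,\mathrm{Id}$, write $\chi=\sum_c\chi_c$ as a finite sum of non-negative Lipschitz functions. Choose their supports so small that there are matrices $A_c$ with

$$(1-\epsilon)G\preceq A_c\prec G\quad\text{on }\operatorname{supp}\chi_c .$$

The functions $\beta_c(\theta)=\sum_h\mathbb E^\circ_\theta[e_h^2\chi_c(G_h)]$ are continuous. As $\epsilon\downarrow0$, the function $\chi$ increases to $\mathbf 1\{G\succ0\}$. By Assumption 2.3 and compactness, we may therefore take $\epsilon$ so small that $\min_\Theta\sum_c\beta_c>0$.

**Lemma A.5.** *With probability tending to one, the following holds for all $n<n'\le N$. Put $y=\theta_{n'}$, $v_i=(\theta_i-y)/\sigma$ and $\mathcal I=\{i<n':|v_i|\le3\ell\}$. Take any set $\mathcal C$ of cells with $\beta_c(y)\ge\ell^{-1/2}$. For $c\in\mathcal C$, take any $w_c\in\mathbb R^m$, $r_c\in(0,\ell^3]$ and $E_c\ge\ell^{-1/2}$ such that*

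- *$|w_c|_{A_c^{-1}}\le1$;*
- *if $n\in\mathcal I$, then $w_c\cdot v_n\le-r_c+\sqrt\sigma$;*
- *$E_c\ge\frac{\sigma^2}L\sum_{i\in\mathcal I}\big(\int_0^1q(w_c\cdot v_i+r_cs)\,\mathrm ds+\sigma^{2/3}\big)$.*

*Then, with a uniform error term,*

$$J_\sigma(\theta_{n'})-J_\sigma(\theta_n)\ \ge\ \sigma I\Big(2(1-4\epsilon)\sum_{c\in\mathcal C}\beta_c(y)\,r_c^2/E_c\Big)^{1/2}-o(\sigma).\tag{6}$$

*Proof.* We construct an environment that the data cannot rule out, and in which the move from $\theta_n$ to $\theta_{n'}$ gains less than it does in the MDP.

*Construction.* Take $b_c>0$ proportional to $r_c/E_c$, normalized so that $\sum_c\beta_c(y)b_c^2E_c=2(1-4\epsilon)$. Then $b_c\le\sqrt{2\ell}$. Let $\vartheta(\zeta)=\min\{1,(2-|\zeta|/\ell)_+\}$, and define

$$f_c(G,\zeta)=\vartheta(\zeta)\int_0^1\mathbb E\,\psi\Big(w_c\cdot\zeta+r_cs+\sqrt{1-|w_c|^2_{G^{-1}}}\;Z\Big)\mathrm ds,\qquad f=\sum_{c\in\mathcal C}b_c\,\chi_c(G)\,f_c .$$

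The square root is bounded away from zero on $\operatorname{supp}\chi_c$. So $f$ and its Lipschitz constant are $\tilde O(1)$. Set

$$\zeta_h=\sigma^{-1}G_h^{-1}\sum_{j\le h}\Phi_j^\top(a_j-\Phi_jy),\qquad\bar e_h=V^y_{h+1}(s_{h+1})-\mathbb E\big[V^y_{h+1}(s_{h+1})\mid s_h,a_h\big].$$

Let $Q$ multiply the transition law at step $h$ by $1-\sigma f(G_h,\zeta_h)\bar e_h$, where $f=0$ for singular $G_h$. These factors are positive and have conditional mean one, so $Q$ is an environment. Let $\omega$ be their product.

The function $\omega$ is $\sigma^{-1}$-Lipschitz in the finitely many parameters $(y,w_c,r_c,b_c)$. Rounding them to a net of mesh $\sigma^5$ changes $J^Q$ and $D$ by $O(\sigma^4)$, and changes $\sum_{i\le N}D(\theta_i)$ by $o(L)$. A union bound over the net therefore lets us use Lemma A.3 for all parameter values at once.

*Information.* We have $|\omega-1|=\tilde O(\sigma)$ and $\mathbb E_\theta\,\omega=1$. A Taylor expansion and the orthogonality of martingale differences give

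$$D(\theta)\le\tfrac12(1+\epsilon+o(1))\,\sigma^2\sum_h\mathbb E_\theta\big[f(G_h,\zeta_h)^2\bar e_h^2\big].$$

Under $\theta=y+\sigma v$ we have $\zeta_h=v+G_h^{-1}\sum_{j\le h}\Phi_j^\top\xi_j$. If $|v|>3\ell$, then $f\ne0$ forces $|\xi|=\Omega(\ell)$. In that case $D(\theta)$ and $J^Q(\theta)-J_\sigma(\theta)$ are negligible.

If $|v|\le3\ell$, we use (5) to pass to the noise-free trajectory of $y$, with error $\tilde O(\sigma)$. Given that trajectory, $\zeta_h\sim\mathcal N(v,G_h^{-1})$. The argument of $\psi$ in $f_c$ then has law $\mathcal N(w_c\cdot v+r_cs,1)$. Since $f^2\le\sum_c\chi_cb_c^2f_c^2$, Jensen's inequality gives

$$D(\theta)\le\tfrac12(1+\epsilon+o(1))\,\sigma^2\sum_cb_c^2\Big(\beta_c(y)\int_0^1q(w_c\cdot v+r_cs)\,\mathrm ds+\tilde O(\sigma)\Big).$$

Summing over $i<n'$ yields at most $\big((1+\epsilon)(1-4\epsilon)+o(1)\big)L<(1-2\epsilon)L$. By Lemma A.3,

$$J^Q(\theta_{n'})\ge J^Q(\theta_n)-O(\sigma^4).\tag{7}$$

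*Effect on performance.* Along the noise-free trajectory, $\mathbb E^\circ_y[e_hY\mid s_1,\dots,s_h]=\mathbb E^\circ_y[e_h^2\mid s_1,\dots,s_h]$. Expanding $J^Q(\theta)=\mathbb E_\theta[\omega Y]$ for $|v|\le3\ell$, we get

$$J_\sigma(\theta)-J^Q(\theta)=\sigma\sum_h\mathbb E^\circ_y\big[e_h^2f(G_h,\zeta_h)\big]+\tilde O(\sigma^2).$$

At $\theta_{n'}$ we have $v=0$, and this equals

$$\sigma\sum_c\beta_c(y)\,b_c\int_0^1\Psi(r_c(1-s))\,\mathrm ds+o(\sigma).$$

At $\theta_n$ it is negligible if $n\notin\mathcal I$. If $n\in\mathcal I$, it is at most

$$\sigma\sum_c\beta_c(y)\,b_c\Big(\int_0^1\Psi(w_c\cdot v_n+r_cs)_+\,\mathrm ds+O(1/\ell)\Big)+o(\sigma).$$

The term $O(1/\ell)$ comes from replacing $\vartheta(\zeta_h)$ by $\vartheta(v_n)\in[0,1]$, using the Cauchy–Schwarz inequality and the boundedness of $q$ on $(-\infty,1]$. In this case we also have $w_c\cdot v_n+r_cs\le-r_c(1-s)+\sqrt\sigma$.

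In both cases, Lemma A.1 shows that the loss at $\theta_{n'}$ exceeds the loss at $\theta_n$ by at least $\sigma I\sum_c\beta_c(y)b_cr_c-o(\sigma)$. Together with (7) and the choice of $b_c$, this gives (6). ∎

### A.3 Lower Bound in Theorem 3.2

Call a realized sequence $\theta_1,\dots,\theta_N$ *good* if $J_\sigma(\theta_i)$ is non-decreasing and the conclusions of Lemmas A.4 and A.5 hold. A safe learner produces a good sequence with probability tending to one. The rest of the argument is deterministic.

A learner might grow several paths and jump between them. We therefore study the whole set of visited policies. Take good sequences with $\sigma\to0$, and put $\tau_i=i\sigma^3/L$. Along a subsequence:

- the sets $\{(\tau_i,\theta_i)\}_{i\le N}\cup([-1,0]\times\{\theta_1\})$ converge in Hausdorff distance to a compact set $\Gamma$;
- the measures with mass $\sigma^3/L$ at each $(\tau_i,\theta_i)$ converge weakly to a measure $\mu$, whose time marginal is Lebesgue measure on $[0,T+1]$.

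Define

$$\mathcal V(t)=\{\theta:(t',\theta)\in\Gamma\text{ for some }t'\le t\},\qquad\bar J(t)=\max_{\mathcal V(t)}J .$$

Since $\Gamma$ is compact, $\bar J$ is right-continuous. Write $\beta_c(\Omega)=\inf_{\Omega\cap\Theta}\beta_c$.

**Lemma A.6.** *Let $-1<t_0<t_1<T+1$, let $\Omega\subset\mathbb R^m$ be a closed set that meets $\Theta$, and let $\rho_c\in C^2(\mathbb R^m)$ for each cell. Suppose that every $(t,\theta)\in\Gamma$ with $t\le t_1$ and $\rho_c(\theta)\ge0$ satisfies $t>t_0$, $\theta\in\operatorname{int}\Omega$ and $|\nabla\rho_c(\theta)|_{A_c^{-1}}<1$. Then*

$$\big(\bar J(t_1)-\bar J(t_0)\big)^2\,\mu([t_0,t_1]\times\Omega)\ \ge\ (1-4\epsilon)\,\kappa\sum_c\beta_c(\Omega)\Big(\max_{\mathcal V(t_1)}\rho_c\Big)_+^3 .$$

*Proof.* Discard the cells with $\beta_c(\Omega)=0$. The hypothesis gives $\rho_c(\theta_1)<0$, so we may assume $t_1\ge0$.

By compactness, the following holds for every small $a>0$ and then every small $\sigma$. If $\tau_i\le t_1+a$ and $\rho_c(\theta_i)\ge-a$, then $i>1$, $\tau_i>t_0+a$, $\theta_i\in\Omega$ and $|\nabla\rho_c(\theta_i)|_{A_c^{-1}}\le1$. From now on we only consider indices with $\tau_i\le t_1+a$.

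*Records.* Fix $\eta\in(0,1/2)$ and put $x_{c,i}=\rho_c(\theta_i)/\sigma$. Let $k_0$ be the last index with $\tau_i\le t_0+a$, or $1$ if there is none. Put $M_{c,0}=0$. Let $k_j$ be the first index $i$ after $k_{j-1}$ at which $x_{c,i}>M_{c,j-1}+\eta$ for some $c$. For every $c$, set

$$M_{c,j}=\max(M_{c,j-1},x_{c,k_j}),\qquad r_{c,j}=M_{c,j}-M_{c,j-1}.$$

There are $O(1/(\eta\sigma))$ such indices. Every $i<k_j$ has $x_{c,i}\le M_{c,j-1}+\eta$, so Lemma A.4 gives $r_{c,j}=O(\ell^2)$. The sums $R_c=\sum_jr_{c,j}$ satisfy

$$\Big(\max_{\mathcal V(t_1)}\rho_c\Big)_+-o(1)\le\sigma R_c\le O(1).$$

*One record.* Let $\tilde q=q+\sqrt\sigma\,\mathbf 1_{[-\ell^3,\ell^3]}$. When $r_{c,j}>0$, put

$$E_{c,j}=\eta+\frac{\sigma^2}{L\,r_{c,j}}\sum_{i<k_j}\int_{M_{c,j-1}}^{M_{c,j}}\tilde q(x_{c,i}-z)\,\mathrm dz .$$

Apply Lemma A.5 with $n=k_{j-1}$, $n'=k_j$, $\mathcal C=\{c:r_{c,j}>0\}$ and $w_c=\nabla\rho_c(\theta_{k_j})$. Its hypotheses hold because $x_{c,k_{j-1}}\le M_{c,j-1}$, and because $w_c\cdot v_i=x_{c,i}-M_{c,j}+\tilde O(\sigma)$ for $i\in\mathcal I$.

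*All records.* Sum (6) over $j$. The increments of $J_\sigma$ telescope, and the errors add up to $o(1)$. Apply Minkowski's inequality, and then Jensen's inequality for $E\mapsto E^{-1/2}$:

$$\begin{aligned}\big(\bar J(t_1+a)-\bar J(t_0)+o(1)\big)^2&\ge2(1-4\epsilon)I^2\sigma^2\sum_c\beta_c(\Omega)\Big(\sum_j\frac{r_{c,j}}{\sqrt{E_{c,j}}}\Big)^2\\&\ge2(1-4\epsilon)I^2\sum_c\beta_c(\Omega)\frac{(\sigma R_c)^3}{\sigma\sum_jr_{c,j}E_{c,j}} .\end{aligned}$$

Terms with $r_{c,j}=0$ or $R_c=0$ are omitted.

It remains to bound the denominator. Trajectory $i$ contributes integrals over disjoint intervals of $z$, all contained in $\{z\ge\max(0,x_{c,i}-\eta)\}$. Their sum is negligible if $\rho_c(\theta_i)<-a$. Otherwise it is at most $\int_{-\infty}^\eta q+o(1)$. Hence

$$\sigma\sum_jr_{c,j}E_{c,j}\le O(\eta)+\mu([t_0,t_1+a]\times\Omega)\int_{-\infty}^\eta q+o(1).$$

Let $\sigma\to0$, then $\eta\to0$, then $a\to0$. The claim follows from $\int_{-\infty}^0q=I$. ∎

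Let $\|u\|_{\theta,\epsilon}^3=\sum_h\mathbb E^\circ_\theta[e_h^2\chi(G_h)|u|^3_{G_h}]$. This norm is continuous in $\theta$ and increases to $\|u\|_{\theta,-}$ as $\epsilon\downarrow0$. Call a Lipschitz curve in $\Theta$ *$\epsilon$-admissible* if, almost everywhere,

$$\nabla J(\theta)\cdot\dot\theta+\epsilon\ge(1-4\epsilon)\sqrt\kappa\,\|\dot\theta\|_{\theta,\epsilon}^{3/2}.\tag{8}$$

Let $T_\epsilon(\theta)$ be the infimum of the durations of such curves from $\theta_1$ to $\theta$. All sufficiently small velocities satisfy (8), and $\Theta$ is convex. So $T_\epsilon$ is Lipschitz.

**Lemma A.7.** *$T_\epsilon\le T$ on $\mathcal V(T)$.*

*Proof.* We write $\mathbb B(\theta,r)$ for the closed ball.

*Step 1: the visited set grows at bounded speed.* Let $\theta'\in\mathcal V(t_1)$ and $0<r\le\operatorname{dist}(\theta',\mathcal V(t_0))$. Apply Lemma A.6 with $r'=c_0r$, $\Omega=\mathbb B(\theta',2r')$ and $\rho_c(\theta)=c_1(r'^2-|\theta-\theta'|^2)/r'$. For small constants $c_0$ and $c_1$, its hypotheses hold and $\sum_c\beta_c(\Omega)$ is bounded below. This gives

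$$r^3\le C\big(\bar J(t_1)-\bar J(t_0)\big)^2\,\mu\big([t_0,t_1]\times\mathbb B(\theta',r)\big).\tag{9}$$

Take $r$ to be the Hausdorff distance between $\mathcal V(t_0)$ and $\mathcal V(t_1)$. Since $\bar J(t_1)-\bar J(t_0)=O(r)$, we obtain $r\le C_1(t_1-t_0)$. Thus $\mathcal V$ and $\bar J$ are Lipschitz, and $\mathcal V(0)=\{\theta_1\}$. Monotonicity of the performances and continuity of $\bar J$ now give

$$J(\theta)=\bar J(t)\quad\text{for all }(t,\theta)\in\Gamma\text{ with }t<T+1.\tag{10}$$

The function $K(t)=\max_{\mathcal V(t)}T_\epsilon$ is Lipschitz, with $K(0)=0$. It therefore suffices to prove that $K(t+s)\le K(t)+s+o(s)$ as $s\downarrow0$, at each $t\in(0,T)$ where $\bar J$ is differentiable.

If $\bar J'(t)=0$, then (9) puts $\mathcal V(t+s)$ within $o(s)$ of $\mathcal V(t)$, and we are done. Assume $\bar J'(t)>0$. Call $z\in\mathcal V(t)$ a *tip* if $J(z)=\bar J(t)$.

*Step 2: there are finitely many tips.* For small $s$, each tip is at distance at least $c_2s$ from $\mathcal V(t-s)$. By (9), $\mu([t-s,t]\times\mathbb B(z,c_2s))\ge c_3s$. The positive constants $c_2,c_3$ depend on $t$ but not on the tip. For any finite set of tips, these balls are disjoint when $s$ is small. The total mass is $s$, so there are at most $1/c_3$ tips.

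*Step 3: growth starts at tips.* We claim that every $\theta'\in\mathcal V(t+s)\setminus\mathcal V(t)$ lies within $C_1s$ of a tip. For an integer $k$, choose points $y_j\in\mathcal V(t+js/k)$ for $0\le j\le k$, with $y_k=\theta'$ and $|y_{j+1}-y_j|\le C_1s/k$. Let $y_j$ be the last of them that belongs to $\mathcal V(t)$. By (10), $J(y_{j+1})\ge\bar J(t)$, so $J(y_j)\ge\bar J(t)-O(s/k)$. Any limit of these points as $k\to\infty$ is the required tip.

*Step 4: the sharp speed.* Let $s$ be small and let $\theta'\in\mathcal V(t+s)\setminus\mathcal V(t)$. After decreasing $s$, we may assume that $(t+s,\theta')\in\Gamma$. Let $z$ be the tip within $C_1s$ of $\theta'$. Put $x=\theta'-z$ and

$$\mathcal K_1=\{\theta\in\mathcal V(t+s):J(\theta)\ge\bar J(t),\ |\theta-z|\le C_1s\}.$$

The tips are isolated, so $\mathcal K_1\cap\mathcal V(t)=\{z\}$. For $\eta\in(0,1)$, the affine functions

$$\tilde\rho_c(\theta)=(1-\eta)\,x^\top A_c(\theta-z)/|x|_{A_c}-\eta$$

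are negative on some open ball $\mathcal O$ around $z$.

By Step 3, the set $\mathcal V(t+s)$ is the union of $\mathcal V(t)$, of $\mathcal K_1$, and of the analogous sets around the other tips. Hence $\mathcal K_2=\mathcal V(t+s)\setminus(\mathcal K_1\cup\mathcal O)$ is compact and disjoint from $\mathcal K_1$. Take a smooth function $g$ with values in $[0,1]$ that equals $1$ near $\mathcal K_1$ and $0$ on $\mathcal K_2$. Put $\rho_c=g\tilde\rho_c-(1-g)$.

Within $\mathcal V(t+s)$, the function $\rho_c$ can be non-negative only on $\mathcal K_1\setminus\{z\}$. So Lemma A.6 applies on $[t,t+s]$, with $\Omega=\mathbb B(z,2C_1s)$. Letting $\eta\to0$ and using (10), we get

$$\big(J(\theta')-J(z)\big)^2\,s\ \ge\ (1-4\epsilon)\,\kappa\sum_c\beta_c(\Omega)\,|x|^3_{A_c}.$$

We have $|x|\le C_1s$, $J(\theta')\ge J(z)$, and $\sum_c\beta_c(\theta)|x|^3_{A_c}\ge(1-\epsilon)^{3/2}\|x\|^3_{\theta,\epsilon}$. By uniform continuity of $\nabla J$ and $\beta_c$, the velocity $x/s$ satisfies (8) along the whole segment from $z$ to $\theta'$, once $s$ is small. Therefore $T_\epsilon(\theta')\le K(t)+s$. ∎

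*Proof of the lower bound.* Suppose that, along some sequence $\sigma\to0$, safe learners reach $\mathcal T$ within $TL/\sigma^3$ trajectories with probability bounded away from zero. For each small $\epsilon$, we can select good sequences that do so. Then $\mathcal V(T)$ meets $\mathcal T$. By Lemma A.7, some $\epsilon$-admissible curve reaches $\mathcal T$ by time $T+\epsilon$. Let it stay at its endpoint afterwards.

These curves are uniformly Lipschitz as $\epsilon\downarrow0$, so a subsequence converges uniformly to a curve $\theta(\cdot)$ with $\theta(T)\in\mathcal T$. Fix a small $\epsilon_0$, and integrate (8) over an interval $[t,t']$. We have $\|\cdot\|_{\theta,\epsilon}\ge\|\cdot\|_{\theta,\epsilon_0}$ for $\epsilon\le\epsilon_0$. The latter norm is continuous in $\theta$ and convex in the velocity, so weak lower semicontinuity gives

$$J(\theta(t'))-J(\theta(t))\ge\sqrt\kappa\int_t^{t'}\|\dot\theta\|_{\theta,\epsilon_0}^{3/2}.$$

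Let $\epsilon_0\downarrow0$ and differentiate. The curve satisfies (2) with the norm $\|\cdot\|_{\theta,-}$. Hence $T_-(\mathcal T)\le T$. ∎

### A.4 Proof of Theorem 4.1

*Safety.* Fix an arbitrary environment, and condition on everything up to the plan of a round. We may imagine that independent batches for all the planned policies are drawn in advance. Let $\bar{\mathbb E}$ denote expectation averaged over the policies in a window. Let $\Delta$ be the performance of $\theta^{k+1}$ minus that of $\theta^k$.

The variable $B_{h+1}-B_h$ is determined before action $h+1$ is drawn, and the law of $B_1$ does not depend on the policy. Importance sampling and telescoping give

$$\bar{\mathbb E}\sum_hU_h(B_{h+1}-B_h)=\Delta .$$

Since $W\bar p_h\ge p_h^k$, we have $U_h\ge-W$, and hence $|X|\le HW+1$. For the same reason,

$$\bar{\mathbb E}\,(U_h-W)_+\le\Pr\nolimits_{\theta^{k+1}}\big(p_h^{k+1}>2p_h^k\big).$$

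Under $\theta^{k+1}$, the log-likelihood ratio is a martingale with conditionally Gaussian increments, plus half of its predictable variance. This variance is at most $v=HM^2/\ell^2$. For $v\le1/3$, the probability above is therefore at most $e^{-1/(8v)}$, which is below $\sigma^2/H$ for small $\sigma$. Hence

$$\Delta-2\sigma^2\le\bar{\mathbb E}X\le\Delta.\tag{11}$$

Suppose that $\Delta<0$. The factors $1+\gamma X$ are positive and independent, so their product has mean at most $\exp(\gamma\sum\mathbb EX)\le1$. By Markov's inequality, each value of $\gamma$ passes the test with probability at most $\sigma^4\delta$. There are at most $\sigma^{-2}$ values and $\sigma^{-2}$ tests. So the algorithm is $\delta$-safe.

*Pilots.* We now work in the MDP of Assumption 2.2. The REINFORCE samples are sub-Gaussian with scale $O(1/\sigma)$. Hence $|\hat g-\nabla J_\sigma(\theta^0)|\le\sigma^{1/4}$, except with probability $e^{-\Omega(L)}$.

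By Hoeffding's inequality and (5), the empirical squared losses of the $\lceil\ell\rceil$ candidates are within $o(1)$ of their noise-free expectations. The best excess loss is

$$\min_{j\le\lceil\ell\rceil}\mathbb E^\circ_\theta\big(B^{(j)}(s_h)-V_h^\theta(s_h)\big)^2 .$$

It is continuous in $\theta$ and decreases to zero, so it does so uniformly by Dini's theorem. The candidates are $O(\ell)$-Lipschitz, and the segment has length at most $\sigma^{1/4}$. Thus

$$\mathbb E^\circ_\theta\big(B_h(s_h)-V_h^\theta(s_h)\big)^2=o(1)\quad\text{for all }\theta\text{ on the segment}.\tag{12}$$

Apply Hoeffding's inequality again, over all choices of candidates and a $\sigma$-net of directions. With (12), it gives $\hat C(u)=\|u\|^3_{\theta^0}+o(1)$ uniformly over unit vectors. All these estimates hold in all rounds with probability tending to one.

*Second moment.* Let $k\ge W$, and put

$$\alpha_h=\eta|u|_{G_h},\qquad z_h=\frac\eta\sigma\sum_{i\le h}(\Phi_iu)\cdot(a_i-\Phi_i\theta^k).$$

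Then $p_h^{k+j}/p_h^k=\exp(jz_h-j^2\alpha_h^2/2)$. It follows that $\min(U_h,W)$ is an $O(W^3)$-Lipschitz function of $(z_h,\alpha_h^2)$. By (5), replacing the states with those of the noise-free trajectory of $\theta^k$ changes $X$ by $\tilde O(\sigma)$ in $L^2$.

Condition on that trajectory. Under $\theta^{k-j}$ we have $z_h\sim\mathcal N(-j\alpha_h^2,\alpha_h^2)$. Averaged over $0\le j<W$, the conditional mean of $U_h^2$ is therefore exactly $WS(\alpha_h)$. By Lemma A.2, it is at most $W\eta^3(I|u|^3_{G_h}+o(1))$.

By (12), replacing $B_{h+1}-B_h$ with $e_h$ now changes $X$ by $o(\sqrt{W\eta^3})$ in $L^2$. The terms $\min(U_h,W)e_h$ are orthogonal, because $e_h$ is centered given $\xi$ and $s_1,\dots,s_h$. Since $W\eta^3\ge1/(8\ell)$, we conclude that

$$\bar{\mathbb E}X^2\le m_2,\qquad\text{where }m_2=W\eta^3\big(I\|u\|^3_{\theta^0}+o(1)\big).$$

*The tests pass.* We have $\Delta=\eta\sigma(\nabla J(\theta^0)\cdot u+o(1))$. The grid contains a value $\gamma=(1+o(1))\Delta/m_2$, and $\gamma|X|=o(1)$. By (11) and (4),

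$$\mathbb E\sum_{\text{window}}\log(1+\gamma X)\ \ge\ (1-o(1))\,\frac{Wn\Delta^2}{2m_2}\ =\ (1+\epsilon-o(1))L .$$

The summands are independent and bounded by $o(1)$, and their total variance is $O(L)$. By Bernstein's inequality, the sum exceeds the threshold $L+4\ell$ except with probability $e^{-\Omega(L)}$.

For $k<W$, use the same argument with $m_2=(HW+1)^2$. The expected sum is then at least $L\sigma^{-1/2}/\mathrm{poly}(\ell)$, which is far above the threshold, and the variance is at most of the order of the expected sum.

The rounds under consideration have total length $O(1/a)$, because $J\le1$. They involve $O(\ell/\sigma)$ tests, so the cap on tests is not reached.

*Cost.* The pilot and the first $W$ batches take $\tilde O(L\sigma^{-5/2})$ trajectories. The rest of the round takes order $L\sigma^{-11/4}$, at a rate of $n/(\eta\sigma)$ per unit of length. This gives the stated cost. In greedy mode, $(\nabla J\cdot u)^3/\|u\|^3_{\theta^0}=\|\nabla J\|^3_{\theta^0,*}-o(1)$, which gives the last claim. ∎

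### A.5 Upper Bound in Theorem 3.2, and Corollary 3.3

Take an admissible curve that reaches $\mathcal T$ at time $T$, and cut it into pieces of duration $s$. Consider a piece with chord $x\ne0$ and performance gain $\Delta$. By (2), Jensen's inequality and continuity of the norm,

$$\Delta\ge(1-o_s(1))\sqrt{\kappa/s}\;\|x\|_\theta^{3/2}$$

for all $\theta$ on the chord. Here $o_s(1)\to0$ as $s\to0$, uniformly over the pieces.

We also have $\nabla J(\theta)\cdot x=\Delta+O(|x|^2)$ and $|x|^2=o_s(1)\,|x|^{3/2}/\sqrt s$. So $J$ has positive slope along the chord, and

$$\kappa\,\|x\|_\theta^3/(\nabla J(\theta)\cdot x)^2\le(1+o_s(1))\,s .$$

Run the algorithm in guided mode on the polygon formed by the non-zero chords. By Theorem 4.1, with probability tending to one it reaches the endpoint of the curve after at most $(1+\epsilon+o(1))(1+o_s(1))\,TL/\sigma^3$ trajectories. Let $\sigma\to0$, and then $s,\epsilon\to0$. This completes the proof of Theorem 3.2. ∎

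For Corollary 3.3, combine (2) with $\dot J\le\|\nabla J\|_{\theta,*}\|\dot\theta\|_\theta$. Every admissible curve satisfies

$$\|\dot\theta\|_\theta\le\|\nabla J\|^2_{\theta,*}/\kappa,\qquad\dot J\le\|\nabla J\|^3_{\theta,*}/\kappa .$$

Conversely, consider the straight line from $\theta_1$ in the direction of steepest ascent. It is admissible for a short time at any speed below $\|\nabla J(\theta_1)\|^2_{\theta_1,*}/\kappa$. By continuity,

$$T(\mathcal T_\Delta)/\Delta\to\kappa/\|\nabla J(\theta_1)\|^3_{\theta_1,*}\quad\text{as }\Delta\to0 .$$

The corollary now follows from Theorem 3.2. ∎
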